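\documentclass[aps,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\Tr}{{\rm Tr}\,}
\newcommand{\Var}{{\rm Var}}
\newcommand{\cS}{{\cal S}}
\newcommand{\cL}{{\cal L}}

\begin{document}

\title{\bf Flavor Superposition versus Flavor Mixing in QCD-Inspired Spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We compare the spectrum of several quark flavors coupled through one random matrix with the linear superposition of the one-flavor spectra. For Wilson-type matrices of any size, and any unitarily invariant noise with finite moments, the superposition minus the mixed spectrum is the sixth derivative of a nonnegative function with an explicit integral. In the macroscopic limit, every deterministic spectrum with finitely many levels can be split into spectra with at most $p$ levels so that the same holds with a derivative of order $2p+2$, for all compactly supported noises at once. The case $p=1$ is Hein\"avaara's comparison of classical and free convolution. For Gaussian noise in the macroscopic limit, we also find all smooth even linear statistics that flavor mixing never increases. They include the regularized logarithm of the determinant.
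\end{abstract}

\maketitle

{\bf 1.\,\,\,}
Many random matrix models of the Dirac operator \cite{SV} add a random matrix to a deterministic one. Their macroscopic spectra follow from Pastur's equation \cite{PASTUR}, or more generally from the addition law for Blue's functions \cite{VOICULESCU,ZEE}. Nowak, Papp and Zahed \cite{NPZ} sorted such models into a cubic (Cardano) and a quartic (Ferrari) class. They noticed that the spectrum of $2+1$ Wilson flavors, a weighted sum of Cardano spectra, looks much like the Ferrari spectrum of instantons with molecules. They told the two apart by the motion of the end-points.

The resemblance has a simple origin. Take massless light quarks, a fraction $1/3$ of molecules, and a hopping strength equal to the strange mass. The two models then have the same deterministic levels with the same weights. In the first the noise acts within each flavor, while in the second it connects all of them. We ask whether this mixing moves the spectrum in a definite direction.

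Let $M={\rm diag}(m_1,\ldots,m_N)$ list the masses, a flavor of weight $w$ filling $wN$ entries, and let
\begin{equation}
{\bf Q}(M)=\begin{pmatrix}M&0\\0&-M\end{pmatrix}+{\bf R},
\label{model}
\end{equation}
with ${\bf R}$ hermitean, $2N\times2N$, and unitarily invariant in law. The {\it mixed spectrum} $\rho$ is the mean normalized eigenvalue distribution of ${\bf Q}(M)$. The {\it superposition} $\bar\rho$ is the average over $i$ of the same distribution for ${\bf Q}(m_i{\bf 1})$. For Gaussian ${\bf R}$, the masses above and $N\to\infty$, these are the two spectra of \cite{NPZ}. We will show that $\int f\,d\rho\le\int f\,d\bar\rho$ at every $N$ whenever $f^{(6)}\ge0$, given finite moments of ${\bf R}$ and polynomial growth of $f^{(6)}$.

The closest earlier result is due to Hein\"avaara \cite{HEINAVAARA}. Following work of Arizmendi and Johnston on logarithmic potentials \cite{AJ}, he proved that the classical convolution of two compactly supported laws dominates their free convolution on all $f$ with $f^{(4)}\ge0$. Kumar and Meka \cite{KM} have a version for finite matrices. The classical convolution is the superposition in which every single level is isolated. It breaks the pairs $\pm m$, so it does not compare $\rho$ with $\bar\rho$. Soong \cite{SOONG} has studied higher convex orders between two laws under the addition of a common free summand. Here the deterministic law is the same on both sides. We will see that Hein\"avaara's inequality and the macroscopic limit of ours are the first two steps of an infinite hierarchy.

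In section~2 we collect positivity rules for Green's functions. In section~3 we express the addition law through corners of matrices, which separates the noise from the masses. Section~4 states and proves the three results: the flavor inequality at finite $N$, the macroscopic hierarchy, and the exact class of smooth even observables for macroscopic Gaussian noise. Section~5 concludes.

\vskip .5cm
{\bf 2.\,\,\,}
We write $\rho[f]=\int f\,d\rho$, and $\oint$ for $1/2\pi i$ times the integral over a large circle. A compactly supported positive measure $\rho$ has the Green's function $G_\rho(z)=\rho[(z-\lambda)^{-1}]$. Its inverse near $z=\infty$ is the Blue's function $B_\rho(g)$. For a polynomial $f=F'$,
\begin{equation}
\rho[f]=-\oint F\,G_\rho'\,dz={\rm Res}_{g=0}\,F(B_\rho(g)).
\label{residue}
\end{equation}
For probability measures, $\Sigma_\mu(g)=B_\mu(g)-1/g$ is regular at $0$. The macroscopic spectrum $\mu\boxplus\nu$ of a sum obeys $\Sigma_{\mu\boxplus\nu}=\Sigma_\mu+\Sigma_\nu$ \cite{VOICULESCU,ZEE}.

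It will be enough to use polynomial test functions. Suppose that a compactly supported signed measure $\delta$ has $\delta[f]\ge0$ for all polynomials with $f^{(d)}\ge0$ on the real line, where $d\ge2$. Then $\delta$ annihilates polynomials of degree below $d$. Taylor's formula gives, for all $f\in C^d$,
\begin{equation}
\delta[f]=\int f^{(d)}K,\qquad K(y)=\frac{\delta[(\lambda-y)_+^{d-1}]}{(d-1)!},\qquad \int K=\frac{\delta[\lambda^d]}{d!}.
\label{peano}
\end{equation}
The Peano kernel $K$ is continuous and vanishes outside the convex hull of the support. Its integral against the square of any polynomial is nonnegative, so $K\ge0$.

For $d\ge1$, let $\cS_d$ be the cone of functions $S(z)=\int(z-c)^{-d}\kappa(dc)$ with $\kappa\ge0$ finite and compactly supported. We call the support of $\kappa$ the support of $S$. Thus $\oint fS\,dz=\kappa[f^{(d-1)}]/(d-1)!$. We use three standard rules.

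(a) $\cS_d\,\cS_e\subset\cS_{d+e}$, by Feynman parameters. The support stays in the convex hull of the two supports.

(b) If $S$ vanishes at infinity, then $S\in\cS_d$ if and only if $-S'\in\cS_{d+1}$.

(c) By Nevanlinna's representation, the reciprocals of the nonzero members of $\cS_1$ are exactly the functions $\omega=az+b-S$ with $a>0$, $b$ real and $S\in\cS_1$. We call these Pick functions. In particular $1/(\omega-c)\in\cS_1$ for real $c$. By (a) and (b), $S\in\cS_d$ implies $S(\omega)\in\cS_d$, and also $\omega'S(\omega)\in\cS_d$ when $d\ge2$.

At finite $N$ we need one more rule. Put $JT(z)=\int_z^\infty T(u)\,du$.

\vskip .2cm
{\bf Lemma 1.} {\it Let $P$ be a real polynomial with only real roots, and let $PT\in\cS_d$ with $d\ge2$. Then $P'JT\in\cS_d$. Its support lies in any compact interval $I$ that contains the roots of $P$ and the support of $PT$.}
\vskip .2cm

To see this, let $a_1,\ldots,a_l$ be the roots, the case $l=0$ being trivial. With independent unit exponential variables $\xi_0,\ldots,\xi_l$, form the random Pick function
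\[
\omega(z)=z+\xi_0\Big(\sum_{j=1}^l\frac{\xi_j}{z-a_j}\Big)^{-1}.
\]
For $u>z>\max I$ we have
\[
{\rm Prob}(\omega(z)>u)=\prod_j\Big(1+\frac{u-z}{z-a_j}\Big)^{-1}=\frac{P(z)}{P(u)}.
\]
Hence, with $S=PT$,
\begin{equation}
\langle (JS)(\omega(z))\rangle=JS(z)-P(z)\,JT(z).
\label{average}
\end{equation}
Each $(JS)(\omega)$ lies in $\cS_{d-1}$. It is supported in $I$, because $\omega(z)>z$ to the right of $I$ and $\omega(z)<z$ to the left. Its mass is bounded, because $\omega$ has slope at least one at infinity. So (\ref{average}) lies in $\cS_{d-1}$. Minus its derivative is $P'JT$, which proves the lemma.

\vskip .5cm
{\bf 3.\,\,\,}
Let $A$ and $C$ be hermitean $n\times n$ matrices and $U$ a Haar unitary. Denote by $V_k^A$ the mean eigenvalue counting measure, of mass $k$, of the upper $k\times k$ corner of $UAU^\dagger$. Set $V_0=V_{-1}=0$ and
\[
D_j^C=V^C_{j+1}-2V^C_j+V^C_{j-1},\qquad 0\le j\le n-1 .
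\]

{\bf Lemma 2.} {\it
(i) The mean counting measure of $A+UCU^\dagger$ is $\sum_{k=1}^nV_k^A*D_{n-k}^C$, where $*$ is the classical convolution.

(ii) $D_j^C[h]\ge0$ for $j\ge1$ and convex $h$.

(iii) If $\chi$ is the characteristic polynomial of $A$ and $0\le r<n$, the Green's function of $V^A_{n-r}$ is}
\begin{equation}
J_u^r\,\partial_v^r\,\frac{\chi(v)/\chi(u)-1}{v-u}\,\Big|_{u=v=z}.
\label{corner}
\end{equation}

These are consequences of standard facts, and (iii) is a form of the known corner density \cite{METCALFE}. We derive them from the character expansion \cite{IZ}
\begin{equation}
I_A(\Lambda)=\langle e^{\Tr\Lambda UAU^\dagger}\rangle=\sum_\gamma\frac{s_\gamma(A)s_\gamma(\Lambda)}{(n)_\gamma},\qquad (n)_\gamma=\prod_{(i,j)\in\gamma}(n+j-i).
\label{hciz}
\end{equation}
Here $s_\gamma$ is the Schur function of a partition with at most $n$ rows. Restricting $\Lambda$ to a corner shows that the mean of $s_\gamma$ on the $k\times k$ corner is $s_\gamma(A)(k)_\gamma/(n)_\gamma$. For the hooks $(a|b)=(a+1,1^b)$ we have \cite{MACDONALD}
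\begin{equation}
\Tr A^l=\sum_{a+b+1=l}(-1)^bs_{(a|b)}(A),\qquad
\frac{\det(1+\beta A)}{\det(1-\alpha A)}=1+(\alpha+\beta)\sum_{a,b}s_{(a|b)}(A)\alpha^a\beta^b .
\label{hooks}
\end{equation}
Also $(k)_{(a|b)}=l!\binom{k+a}{l}$ with $l=a+b+1$.

By the second identity in (\ref{hooks}), the fraction in (\ref{corner}) equals
\[
\sum_{i=0}^{n-1}v^iu^{-i-1}+\sum_{a,b}(-1)^bs_{(a|b)}(A)\,v^{n-1-b}u^{-n-1-a}.
\]
The operation in (\ref{corner}) turns the first sum into $(n-r)/z$. It turns each monomial of the second into $z^{-a-b-2}(n-r)_{(a|b)}/(n)_{(a|b)}$. The first identity in (\ref{hooks}) now gives (iii).

For (i), use $\sum_k\binom{k+a}{l}x^k=x^{b+1}(1-x)^{-l-1}$. As formal series modulo $x^n$,
\begin{equation}
\sum_{j=0}^{n-1}D_j^A[e^{s\lambda}]x^j\equiv(1-x)^2\sum_{k=1}^nV_k^A[e^{s\lambda}]x^{k-1}\equiv1+\sum_{a,\,b<n}\frac{s_{(a|b)}(A)}{(n)_{(a|b)}}\,\frac{(-x)^bs^{a+b+1}}{(1-x)^{a+b}}.
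\label{generating}
\end{equation}
Consider the substitution $\Tr\Lambda^l\to\alpha^l-(-\beta)^l$ with $\alpha=s/(1-x)$ and $\beta=-x\alpha$. By (\ref{hooks}) and Cauchy's identity, it sends $s_{(a|b)}$ to $(\alpha+\beta)\alpha^a\beta^b$, and every other nonconstant Schur function to zero. Modulo $x^n$ it kills all partitions with more than $n$ rows. It is therefore a ring homomorphism on symmetric series in $n$ variables, and it maps $I_A$ to (\ref{generating}). Apply it to $\langle I_{A+UCU^\dagger}\rangle=I_AI_C$, divide by $(1-x)^2$, and take the coefficient of $x^{n-1}$. This gives (i).

For (ii) we may assume by continuity that $C$ has simple spectrum. The eigenvalues of all its corners are then uniformly distributed on the polytope of interlacing arrays \cite{BARYSHNIKOV}. Given the rows $j\pm1$ of the array, each of the $j$ entries of row $j$ is uniform on an interval. The $2j$ end-points of these intervals are exactly the entries of the rows $j\pm1$. Twice the mean of a convex function over an interval is at most the sum of its end values. This gives (ii).

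\vskip .2cm
We also need the macroscopic form of (i) and (ii). A corner of relative size $0<\tau\le1$ has a positive spectral measure $V^\mu_\tau$ of mass $\tau$, with Blue's function $B_\mu(g)-(1-\tau)/g$ \cite{NS}. Expand $e^{s\Sigma_\mu}=\sum a_jg^j$ and $e^{s\Sigma_\nu}=\sum b_kg^k$. Then (\ref{residue}) gives
\[
V^\mu_\tau[e^{s\lambda}]=\sum_j\frac{a_js^j\tau^{j+1}}{(j+1)!},\qquad
(\mu\boxplus\nu)[e^{s\lambda}]=\sum_{j,k}\frac{a_jb_ks^{j+k}}{(j+k+1)!}.
\]
By the beta integral, the terms with $k\ge1$ sum to $\int_0^1V^\mu_\tau[e^{s\lambda}]\,\ddot V^\nu_{1-\tau}[e^{s\lambda}]\,d\tau$, where dots are derivatives in the corner size. If $G$ is the Green's function of $V^\nu_\tau$, then (\ref{residue}) also gives
\[
\ddot V^\nu_\tau[e^{s\lambda}]=s\oint e^{sz}(1/G)'dz=s^2\,\theta_\tau[e^{s\lambda}],
\]
where $\theta_\tau\ge0$ is the measure in the representation (c) of $1/G$. Therefore, for polynomials $f$,
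\begin{equation}
(\mu\boxplus\nu)[f]=\mu\big[f(\,\cdot+\nu[\lambda])\big]+\int_0^1(V^\mu_\tau*\theta_{1-\tau})[f'']\,d\tau .
\label{macro}
\end{equation}

Finally we compute the response to a change of the deterministic spectrum. Let the probability measure $\mu_\epsilon$ have Green's function $G_\epsilon=G_\mu+\epsilon q$. Let $\rho_\epsilon$ have Blue's function $B_{\mu_\epsilon}+\Sigma$, with $\Sigma(g)=-(1-\tau)/g$ for a corner, or $\Sigma(g)=tg$ for Gaussian noise of variance $t$. Substitute $g=G_\epsilon(w)$ in (\ref{residue}). One derivative and an integration by parts give
\[
\partial_\epsilon\rho_\epsilon[f]=\oint f\big(w+\Sigma(G_\epsilon(w))\big)\,q(w)\,dw .
\]
At $\epsilon=0$, the inverse of $z=w+\Sigma(G_\mu(w))$ is $\omega(z)=z-\Sigma(G_{\rho_0}(z))$. In both cases this is a Pick function. A second derivative gives
\begin{equation}
\partial^2_\epsilon\rho_\epsilon[f]\big|_{0}=\oint f'(z)\,\Sigma'(G_\mu(\omega))\,q(\omega)^2\,\omega'\,dz .
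\label{second}
\end{equation}

\vskip .5cm
{\bf 4.\,\,\,}
We now turn to the three comparisons.

\vskip .25cm
$\bullet$ Wilson flavors at finite $N$.
\vskip .12cm

Let $\Var(m^2)$ be the variance of the list $m_1^2,\ldots,m_N^2$, and put $\sigma^2=2N\langle|{\bf R}_{12}|^2\rangle$.

\vskip .2cm
{\bf Theorem 1.} {\it Let ${\bf R}$ in (\ref{model}) be unitarily invariant with all moments finite. For every $N$ and all real masses there is a function $K\ge0$ such that
\begin{equation}
\bar\rho[f]-\rho[f]=\int f^{(6)}K,\qquad\int K=\frac{\sigma^2\,\Var(m^2)}{240},
\label{main}
\end{equation}
for all $f\in C^6$ with $f^{(6)}$ of polynomial growth. Conversely, fix $N\ge2$ and $f\in C^6$. If $\rho[f]\le\bar\rho[f]$ for all masses and all bounded invariant ${\bf R}$, then $f^{(6)}\ge0$.}
\vskip .2cm

The main step is an inequality for corners, in which the noise does not appear. Put $n=2N$ and $x_i=m_i^2$, and write $V_k(x)$ for $V_k^A$ with $A={\rm diag}(M,-M)$. We claim that, for polynomials with $h^{(4)}\ge0$,
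\begin{equation}
V_k(x)[h]\le\frac1N\sum_iV_k(x_i,\ldots,x_i)[h].
\label{claim}
\end{equation}
For $k=n$ the two measures are equal, so let $k=n-r$ with $1\le r<n$.

We interpolate with Moran's resampling process \cite{MORAN}. For each ordered pair $i\ne j$, the entry $x_j$ is replaced by $x_i$ at unit rate. Call the generator $\cL$. The process has finitely many states. Almost surely all entries eventually descend from one initial entry, whose index is uniform by symmetry. Hence (\ref{claim}) follows if $\cL V_k(x)[h]\ge0$ for all $x$. It suffices to show that the Green's function of $\cL V_k$ lies in $\cS_5$.

Let $\psi(X)=\prod_i(X-x_i)$, so that $\chi(z)=\psi(z^2)$, and let $\ell=\psi'/\psi$. By rule (c),
\[
\frac N{\ell(X)}=X-\bar x-\sum_c\frac{\kappa_c}{X-c},\qquad\kappa_c>0 .
\]
The points $c>0$ are the zeros of $\ell$. Each $\psi_c=\psi'/(X-c)$ is a polynomial with nonnegative roots. With $r_i=(Y-x_i)/(X-x_i)$, the generator multiplies $\psi(Y)/\psi(X)=\prod r_i$ by
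\begin{align*}
\sum_{i,j}\Big(\frac{r_i}{r_j}-1\Big)&=\big(N+(Y-X)\ell(X)\big)\big(N-(Y-X)\ell(Y)\big)-N^2\\
&=(Y-X)^2\,\ell(X)\ell(Y)\sum_c\frac{\kappa_c}{(X-c)(Y-c)}.
\end{align*}
Setting $X=u^2$ and $Y=v^2$, we get
\[
\cL\,\frac{\chi(v)/\chi(u)-1}{v-u}=(v-u)\sum_c\kappa_c\sum_{j=0}^2\binom2jP_j(v)\,T_j(u),
\]
where
\[
P_j(z)=z^j\psi_c(z^2),\qquad T_j(z)=\frac{z^{2-j}\psi_c(z^2)}{\chi(z)^2}=O(z^{-n-2}).
\]
Now $(zP)^{(r)}=zP^{(r)}+rP^{(r-1)}$ and $J^r(zT)=zJ^rT+rJ^{r+1}T$. By (\ref{corner}), the Green's function of $\cL V_{n-r}$ is therefore
\begin{equation}
-r\,\partial_z\sum_c\kappa_c\sum_{j=0}^2\binom2jP_j^{(r-1)}J^{r+1}T_j .
\label{drift}
\end{equation}
The $P_j$ and their nonzero derivatives have only real roots. By rule (b) and $r-1$ applications of Lemma~1, (\ref{drift}) lies in $\cS_5$ once we know that
\begin{equation}
E_j=P_j\,J^2T_j\in\cS_4,\qquad j=0,1,2 .
\label{three}
\end{equation}

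To prove (\ref{three}) we use the identity
\begin{equation}
J^2\Big[\frac{P'}{(z-e)P^2}\Big]=(z-e)\,J\Big[\frac1{(z-e)^2P}\Big],
\label{twice}
\end{equation}
valid for any nonconstant polynomial $P$ and real $e$. Indeed, both sides vanish at infinity and have the same second derivative.

For $j=0$, note that $P_0=\chi'/(2z(z^2-c))$ and $T_0=\frac14\sum_{e=\pm\sqrt c}\chi'/((z-e)\chi^2)$. Then (\ref{twice}) gives
\[
E_0=\frac18\sum_{e=\pm\sqrt c}\frac1{z(z+e)}\cdot\chi'J\Big[\frac1{(z-e)^2\chi}\Big].
\]
Both factors lie in $\cS_2$, the second by Lemma~1. So $E_0\in\cS_4$.

For $j=1,2$ we first work in the variable $X$ and put $w=J^2[\psi_c/\psi^2]$. By (\ref{twice}) and Lemma~1,
\[
\psi_cw=\psi'J\Big[\frac1{(X-c)^2\psi}\Big]\in\cS_2,
\]
with support in $[0,\infty)$. Let $W(z)=w(z^2)$. It follows that $S(z)=\psi_c(z^2)W(z)$ is a positive mixture of the functions $(z^2-y^2)^{-2}$, with $y$ real and bounded. In particular $S\in\cS_4$. With $b=2j-1$ we have
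\[
4z^jJ^2T_j=W-bz^bJ[W/z^{b+1}].
\]
This is checked on Laurent series at infinity. Since $T_j=z^{2-j}w''(z^2)$, each side multiplies the term $z^{-l}$ of $W$ by $l/(l+b)$. Multiply by $\psi_c(z^2)$ and differentiate. With $P=z^b\psi_c(z^2)$,
\begin{equation}
-4E_j'=\Big(-S'-\frac{3S}z\Big)+(3-b)\frac Sz+b\,P'J[W/z^{b+1}].
\label{split}
\end{equation}
The second term lies in $\cS_5$ because $b\le3$. So does the third, by Lemma~1, since $PW/z^{b+1}=S/z\in\cS_5$. For the first term we use
\[
\Big(-\partial_z-\frac3z\Big)\frac1{(z^2-y^2)^2}=\int_{-1}^1\frac{6s^2(1-|s|)}{(z-sy)^5}\,ds .
\]
Both sides equal $\sum_{l\ge0}(l+1)(2l+1)y^{2l}z^{-2l-5}$. Thus (\ref{split}) lies in $\cS_5$, and $E_j\in\cS_4$ by rule (b). This proves (\ref{three}) and with it (\ref{claim}).

We now restore the noise. Conditionally on its spectrum, ${\bf R}$ has the law of $UCU^\dagger$. Let $\delta_k$ be the measure on the right of (\ref{claim}) minus the one on the left. Since $\delta_n=0$, Lemma~2(i) gives
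\[
n(\bar\rho-\rho)=\sum_{k=1}^{n-1}\delta_k*D^C_{n-k}.
\]
If $f$ is a polynomial with $f^{(6)}\ge0$, then $y\mapsto\delta_k[f(\cdot+y)]$ is convex by (\ref{claim}). Lemma~2(ii) yields $\bar\rho[f]\ge\rho[f]$, and (\ref{peano}) supplies $K\ge0$. We then average $K$ over $C$, which the moment assumption allows.

To find $\int K$, expand $\langle\Tr(A+{\bf R})^6\rangle$ in traces of powers of $A$. Constant and linear terms cancel between $\bar\rho$ and $\rho$, and odd traces vanish. Nonlinear terms need at least two factors of ${\bf R}$, so the only one is $3\langle|{\bf R}_{12}|^2\rangle(\Tr A^2)^2$. It comes from $3\Tr A^2{\bf R}A^2{\bf R}$. Hence $(\bar\rho-\rho)[\lambda^6]=3\sigma^2\Var(m^2)$, which completes (\ref{main}).

For the converse, take a bounded ${\bf R}$ and masses with $\sigma^2\Var(m^2)>0$. Replace $(M,{\bf R})$ by $(\epsilon M,\,y+\epsilon{\bf R})$. The normalized kernel concentrates at $y$ as $\epsilon\to0$, so $f^{(6)}(y)\ge0$. Theorem~1 is proved.

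The inequality passes to the macroscopic limit by convergence of moments. For the two spectra of section~1, with unit Gaussian noise and hopping strength $d=m_s$, we get $\int K=d^4/1080$. They share five moments, and no even moment of the Ferrari spectrum exceeds that of the $2+1$ flavor spectrum.

\vskip .25cm
$\bullet$ Superpositions of $p$-level spectra.
\vskip .12cm

In the macroscopic limit the symmetry of the levels can be dropped, and the blocks can have any size.

\vskip .2cm
{\bf Theorem 2.} {\it Let $\mu$ be a finitely supported probability measure and $p\ge1$. There is a finite convex decomposition $\mu=\sum_jw_j\beta_j$ with the following properties. Each $\beta_j$ has at most $p$ atoms and shares the first $p-1$ moments of $\mu$. For every compactly supported probability measure $\nu$ there is a $K\ge0$ such that, for all $f\in C^{2p+2}$,
\begin{equation}
\sum_jw_j(\beta_j\boxplus\nu)[f]-(\mu\boxplus\nu)[f]=\int f^{(2p+2)}K,\qquad
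\int K=\frac{\Var(\nu)\,\Var_w(\beta_j[\lambda^p])}{2\,(2p+1)!}.
\label{hierarchy}
\end{equation}
The order is optimal. If $\mu$ has exactly $p+1$ atoms and $\Var(\nu)>0$, no decomposition of $\mu$ into laws with at most $p$ atoms reproduces the first $2p+2$ moments of $\mu\boxplus\nu$.}
\vskip .2cm

Let $\Pi$ be the polytope of probability measures on the support of $\mu$ that share its first $p-1$ moments. By the Vandermonde determinant, only finitely many points of $\Pi$ have at most $p$ atoms. Call them $\beta_j$.

Any other $\beta\in\Pi$ has orthonormal polynomials $\phi_0,\ldots,\phi_p$, and $(1+\epsilon\phi_p)\beta$ stays in $\Pi$ for small $\epsilon$ of either sign. Let $H$ be the Jacobi matrix of $\beta$, with off-diagonal entries $a_l>0$. Then $q_l=\beta[\phi_l/(z-\lambda)]$ is the entry $(z-H)^{-1}_{l0}$. Let $H_l$ be the restriction of $H$ to the indices $\ge l$. The corresponding rows of $(z-H)(z-H)^{-1}=1$ give
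\[
q_l/q_{l-1}=a_l\,(z-H_l)^{-1}_{ll}\in\cS_1 .
\]
By rule (a), $(q_p/G_\beta)^2$ is a nonzero member of $\cS_{2p}$. For a corner, $\Sigma'(g)=(1-\tau)/g^2$. So (\ref{second}) and rule (c) give, for $0<\tau<1$,
\begin{equation}
\partial_\epsilon^2\,V_\tau^{(1+\epsilon\phi_p)\beta}[h]\,\big|_0=(1-\tau)\oint h'\,\frac{q_p(\omega)^2}{G_\beta(\omega)^2}\,\omega'dz=\kappa[h^{(2p)}],
\label{convex}
\end{equation}
with a nonzero positive measure $\kappa$.

Let ${\cal K}$ be the convex cone generated by the affine functions on $\Pi$ and the functions $\beta\mapsto V^\beta_\tau[h]$, where $0<\tau<1$ and $h$ is a polynomial with $h^{(2p)}\ge0$. Its members are polynomials in the weights. If $\Phi\in{\cal K}$ and $\eta>0$, then by (\ref{convex}) the function $\Phi+\eta V_{1/2}[\lambda^{2p}]$ can attain its maximum on $\Pi$ only at some $\beta_j$. Letting $\eta\to0$ gives $\Phi(\mu)\le\max_j\Phi(\beta_j)$.

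The vectors $(\Phi(\beta_j)-\Phi(\mu))_j$ thus form a convex cone that misses the open negative orthant. A separating hyperplane gives weights $w_j\ge0$ of sum one with
\[
\sum_jw_j\Phi(\beta_j)\ge\Phi(\mu)\qquad\text{for all }\Phi\in{\cal K}.
\]
The affine $\Phi$ show that $\mu=\sum w_j\beta_j$. The weights were chosen without reference to $\nu$. Now insert this inequality in (\ref{macro}), with $h=f''(\cdot+y)$. The left side of (\ref{hierarchy}) is then nonnegative for polynomials with $f^{(2p+2)}\ge0$, and (\ref{peano}) supplies $K$.

For the remaining statements we may center $\nu$. Write $b_i=\beta[\lambda^i]$. Expanding by freeness,
\[
(\beta\boxplus\nu)[\lambda^{2l+2}]=b_{2l+2}+(l+1)\Var(\nu)\sum_{i=0}^{2l}b_ib_{2l-i}+\cdots,
\]
where the indices of the $b_i$ in each omitted term sum to less than $2l$. When $b_1,\ldots,b_{l-1}$ are fixed, this is $(l+1)\Var(\nu)b_l^2$ plus an affine function of $\beta$. The case $l=p$ gives $\int K$.

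If a decomposition reproduces $2p+2$ moments and $\Var(\nu)>0$, induction on $l$ shows that each of its components shares $p$ moments with $\mu$. On $p+1$ points this forces each component to equal $\mu$, which has too many atoms. Theorem~2 is proved.

For $p=1$ the superposition is $\mu*\nu$, and we recover the inequality of \cite{HEINAVAARA} for finitely supported $\mu$, with its constant $\Var(\mu)\Var(\nu)/12$. For Gaussian $\nu$, the Pastur equation of each $\beta_j$ has degree at most $p+1$. So a Pastur spectrum of any degree shares five moments with a superposition of Cardano spectra, and seven with a superposition of Ferrari spectra. These bound it from above when $f^{(6)}\ge0$ and $f^{(8)}\ge0$, respectively.

\vskip .25cm
$\bullet$ Gaussian noise and the determinant.
\vskip .12cm

The sixth derivative of $\log(\lambda^2+\eta^2)$ changes sign, so Theorem~1 does not order the regularized determinant. For Gaussian noise the class of ordered observables is larger. Let $\nu_t$ be the centered semicircle law of variance $t$, and $\mu_m=(\delta_m+\delta_{-m})/2$. For finitely many flavors with weights $w_i$, put
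\[
\mu=\sum_iw_i\mu_{m_i},\qquad\rho=\mu\boxplus\nu_t,\qquad\bar\rho=\sum_iw_i\,(\mu_{m_i}\boxplus\nu_t).
\]

{\bf Theorem 3.} {\it Let $f(\lambda)=\varphi(\lambda^2)$ with $\varphi\in C^4[0,\infty)$. Then $\rho[f]\le\bar\rho[f]$ for all masses, weights and $t>0$ if and only if $(x\varphi')'''\ge0$ on $[0,\infty)$.}
\vskip .2cm

Put $h=x\varphi'$. For sufficiency we may take $h$ to be a polynomial with $h(0)=0$ and $h'''>0$ on the whole line. Indeed, $h'''$ can be approximated in this way uniformly on compact intervals, with the initial data at $0$ fixed, and then $\varphi$ converges too.

Let $\alpha$ be the law of $x=m^2$, with mean $\bar x$, and suppose it is not a point mass. Vary it to $(1+\epsilon(x-\bar x))\alpha$. Then $q(w)=w\,\tilde q(w^2)$, where
\[
\tilde q(X)=\frac12\iint\frac{(x-x')^2}{(X-x)(X-x')}\,\alpha(dx)\alpha(dx').
\]
By rule (a), $\tilde q^2=\int(X-c)^{-4}\kappa(dc)$ with a nonzero $\kappa\ge0$ on $[0,\infty)$. The function $\omega=z-tG_\rho$ is odd, so $\Omega=\omega^2$ is a function of $Z=z^2$. Since $f'=2h(Z)/z$, formula (\ref{second}) becomes
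\begin{equation}
\partial_\epsilon^2\rho[f]\big|_0=2t\int\kappa(dc)\oint h(Z)\,\frac{\omega/z}{\Omega-c}\cdot\frac{\Omega'(Z)}{(\Omega-c)^3}\,dZ .
\label{gauss}
\end{equation}

The function $\omega/(\omega^2-c)=\frac12\sum_\pm(\omega\pm\sqrt c)^{-1}$ is an odd member of $\cS_1$, hence the Green's function of a symmetric measure. So the first factor in (\ref{gauss}) lies in $\cS_1$ as a function of $Z$.

Next, Pastur's equation $z=\omega+tG_\mu(\omega)$ and the symmetry of $\mu$ show that $\omega$ is imaginary only when $z$ is. By connectedness, $\omega$ maps the open first quadrant into itself. Thus $\Omega$ preserves the upper half-plane. It is also analytic off a compact real interval, real on the rest of the axis, and asymptotic to $Z$. Hence $\Omega$ is a Pick function, and the second factor lies in $\cS_3$.

The product is a nonzero member of $\cS_4$, so (\ref{gauss}) is strictly positive. Since $\bar\rho$ is affine in $\alpha$, the maximum of $\rho[f]-\bar\rho[f]$ over the simplex of weights is attained at a point mass. There it vanishes, which proves sufficiency.

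For necessity, differentiate (\ref{residue}) in $t$:
\[
\partial_t\rho[f]=\frac12\oint f'G_\rho^2\,dz=\frac12\iint\frac{f'(\lambda)-f'(\lambda')}{\lambda-\lambda'}\,\rho(d\lambda)\rho(d\lambda').
\]
After integration in $t$, the equality of the outer members extends from polynomials to $C^2$. At $t=0$ the right side is the mean of $(h(x)-h(x'))/(x-x')$ over $\alpha\otimes\alpha$. For two flavors of equal weight and squared masses $x\ne x'$, the error term of the trapezoid rule gives
\[
\partial_t(\bar\rho-\rho)[f]\big|_0=\frac12\Big(\frac{h'(x)+h'(x')}2-\frac{h(x)-h(x')}{x-x'}\Big)=\frac{(x-x')^2}{24}\,h'''(\xi),
\]
with $\xi$ between $x$ and $x'$. As $\bar\rho=\rho$ at $t=0$, this must be nonnegative. Letting $x'\to x$ proves Theorem~3.

For $\varphi=\log(x+\eta^2)$ we have $h'''=6\eta^2/(x+\eta^2)^4$. Therefore, for all $\eta>0$,
\begin{equation}
\rho[\log(\lambda^2+\eta^2)]\le\bar\rho[\log(\lambda^2+\eta^2)].
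\label{det}
\end{equation}

Inequality (\ref{det}) can fail for other symmetric noises. Take $\mu=\nu=(\mu_0+\mu_1)/2$. The superposition has an atom of mass at least $1/4$ at zero. The mixed spectrum has none, since an atom of $\mu\boxplus\nu$ requires atoms of $\mu$ and $\nu$ whose masses add up to more than one \cite{BV}. Each side of (\ref{det}), divided by $\log\eta^2$, tends to its atom at zero as $\eta\to0$. So the inequality is reversed for small $\eta$.

\vskip .5cm
{\bf 5.\,\,\,}
Mixing the flavors of a Wilson-type matrix leaves five moments of the mean spectrum unchanged, and cannot raise a linear statistic with nonnegative sixth derivative. Under the growth conditions of Theorem~1, this holds at every size and for every unitarily invariant noise. In the macroscopic limit, a spectrum with finitely many levels splits into blocks of at most $p$ levels with a comparison of order $2p+2$. For macroscopic Gaussian noise, the ordered even observables $\varphi(\lambda^2)$, $\varphi\in C^4$, are exactly those with $(x\varphi')'''\ge0$.

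The density at zero virtuality obeys no such ordering. Take $t=1$, give half of the flavors a mass $m<1$, and send the other masses to infinity. Pastur's equation gives the limits $\pi\bar\rho(0)=\frac12\sqrt{1-m^2}$ and $\pi\rho(0)=\sqrt{(1/2-m^2)_+}$. Mixing raises this density at $m=0$ and removes it at $m=0.8$.

Our finite $N$ argument uses full unitary invariance. It does not cover orthogonal ensembles, and it reaches block off-diagonal chiral noise only through the common macroscopic limit. The weights in Theorem~2 come from a separation argument. Beyond $p=1$, and the flavor decomposition of a symmetric spectrum at $p=2$, we have no general formula for them.

\end{document}
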